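# A Short Proof of the Estimation Rates for Softmax Gating Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central theorem of Nguyen, Ho and Rinaldo on softmax gating mixture of experts bounds a Voronoi loss between parameters by the $L^2$ distance between regression functions. As printed, it is false, for two independent reasons. The fitted gates must be normalized, and the independence condition on the experts must include the exponential factors of the gate. We show that neither correction can be omitted, and we prove the corrected theorem with the original loss, regularity assumptions and rates. The proof of the inequality takes about a page. Multiplying by the fitted softmax denominator makes the regression error linear in the mixing measure, after which one lemma of linear algebra and one Taylor expansion suffice.

## 1 Introduction

A mixture of experts (MoE) [9] averages several regression functions, called experts, with input-dependent weights. When more experts are fitted than the truth contains, several of them may approach the same true expert, and estimation slows down. Theorem 1 of Nguyen, Ho and Rinaldo [1], which first appeared in [2], quantifies this effect. Up to logarithms, it gives the rate $n^{-1/2}$ for an expert fitted once and $n^{-1/4}$ for an expert fitted several times. This note corrects that theorem and shortens its proof.

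**Related works.** Proving inverse inequalities by normalizing Taylor coefficients along a violating sequence is a method from finite mixtures, developed by Chen [3], Nguyen [12], and Ho and Nguyen [8]. Heinrich and Kahn [7] and Do et al. [6] retain all the local moments in such expansions, as we do. Voronoi losses are due to Manole and Ho [11].

For softmax gates, Jiang and Tanner [10] remove translations by fixing a reference expert, while Nguyen et al. [13] minimize the loss over translations. Tran et al. [14] use the independence of exponentials to prove exact identifiability for ReLU experts. Zhang and Zhang [16] observed that replicating all experts with a common shift of slope refutes inverse inequalities for Gaussian MoE. Our Theorem 2(a) uses their construction.

The closest argument to ours, and the shortest earlier one we know, is that of [1, 2]. It multiplies the regression error by the *true* softmax denominator and splits the product into three terms. It then performs four Taylor expansions, according to the term and the size of the Voronoi cell, and appeals to a separate identifiability proposition. We keep its compactness strategy but use the *fitted* denominator, which removes the splitting.

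**Problem setting.** We observe i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim\mu$ on $\mathcal X\subset\mathbb R^d$ and
$$Y_i=f_{G_*}(X_i)+\varepsilon_i,\qquad \varepsilon_i\mid X_i\sim\mathcal N(0,\sigma^2).$$
Let $\mathcal G_k(\Theta)$ consist of the mixing measures $G=\sum_{i=1}^{k'}w_i\delta_{\theta_i}$ with $1\le k'\le k$, where $w_i=e^{\beta_i}$, $\theta_i=(\omega_i,\eta_i)\in\mathbb R^d\times\mathbb R^q$ and $(\beta_i,\theta_i)\in\Theta$. Given an expert function $\mathcal E$, put
$$W_G(x)=\sum_i w_ie^{\omega_i^\top x},\qquad f_G(x)=\frac1{W_G(x)}\sum_iw_ie^{\omega_i^\top x}\mathcal E(x,\eta_i).$$
The truth is $G_*=\sum_{j=1}^{k_*}w_j^*\delta_{\theta_j^*}\in\mathcal G_k(\Theta)$. We write $\widehat G_n$ for any estimator in $\mathcal G_k(\Theta)$ whose residual sum of squares is at most that of $G_*$. This covers least squares over $\mathcal G_k(\Theta)$ and over any subclass containing $G_*$.

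**Contributions.**

*1. A short proof.* Theorem 1 gives the inequality and rates of [1] for every $k$ once the gate of one expert is normalized. For $k<2k_*$ it covers all fitted measures up to translation. No result of [1, 2] or of empirical process theory is used.

*2. Necessity of the corrections.* Theorem 2 refutes the printed statement and shows that neither correction suffices alone.

**Organization.** Section 2 states the results and Section 3 discusses their scope. Theorem 1 is proved in Appendix A, with its probabilistic input in Appendix C.1. The other appendices are not needed for it.

**Notations.** We write $[m]=\{1,\dots,m\}$, $f_*=f_{G_*}$, $W_*=W_{G_*}$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. "Almost everywhere" (a.e.) refers to $\mu$. For a multi-index $\alpha=(\nu,\rho)\in\mathbb N^d\times\mathbb N^q$, let $\partial^\alpha=\partial_\omega^\nu\partial_\eta^\rho$. An *exponential polynomial* is a finite real combination of the monomials $x^\nu e^{\omega^\top x}$. It is classical that these monomials are linearly independent on every set of positive Lebesgue measure.

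## 2 Softmax Gating MoE

**Assumptions.** We use the first two assumptions of [1].

*(A.1)* $\Theta$ is compact and $\mathcal X$ is bounded.

*(A.2)* The parameters $\eta_1^*,\dots,\eta_{k_*}^*$ are distinct. Over the parameter space, $\mathcal E$ is bounded and Lipschitz in $\eta$, uniformly in $x$.

The source also assumes *(A.3)* $(\beta^*_{k_*},\omega^*_{k_*})=(0,0)$ and *(A.4)* $\omega_j^*\ne0$ for some $j$. Our positive results need neither.

**Proposition 1.** *Under (A.1) and (A.2), $\|f_{\widehat G_n}-f_*\|_\mu=\mathcal O_P([\log(n)/n]^{1/2})$.*

This is Proposition 1 of [1]. Appendix C.1 gives a direct proof.

### 2.1 Strongly identifiable experts

**Challenges.** As [1] explains, the argument needs the parameter derivatives of
$$F(x,\theta)=e^{\omega^\top x}\mathcal E(x,\eta)$$
to be linearly independent. We take this as the definition.

**Definition 1 (Strong identifiability).** The expert function satisfies **(SI)** if it is twice differentiable in $\eta$ for almost every $x$, and no nontrivial finite linear combination of the functions
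$$\partial^{(\nu,\rho)}F(x,\theta)=x^\nu e^{\omega^\top x}\partial_\eta^\rho\mathcal E(x,\eta),\qquad |\nu|+|\rho|\le2,\tag{1}$$
vanishes a.e. Here $\omega$ ranges over $\mathbb R^d$ and $\eta$ over the expert parameters.

Definition 1 of [1] requires this only for the functions with $\omega=0$. We call that weaker condition **(SI₀)**.

**Example.** Suppose that $\mu$ has a Lebesgue density. For experts that depend on $x$ only through $x/\|x\|$, the input normalization proposed in [1], conditions (SI₀) and (SI) are equivalent. A concrete expert satisfying (SI) is $\mathrm{sigmoid}(\|x\|^2+\eta)$. Appendix C.2 proves both claims. The particular example $c\,\sigma(a^\top x/\|x\|+b)$ in [1] satisfies neither condition, since its second derivative in $c$ is zero.

**Voronoi loss function.** Let $\mathcal A_j$ be the set of indices $i$ for which $\theta_j^*$ is a nearest true atom to $\theta_i$. Put $r_j=1$ if $|\mathcal A_j|=1$, and $r_j=2$ otherwise. The loss of [1] is
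$$\mathcal L_1(G,G_*)=\sum_{j=1}^{k_*}\Big|\sum_{i\in\mathcal A_j}w_i-w_j^*\Big|+\sum_{j=1}^{k_*}\sum_{i\in\mathcal A_j}w_i\big(\|\omega_i-\omega_j^*\|^{r_j}+\|\eta_i-\eta_j^*\|^{r_j}\big).$$

**Normalization.** A *translate* of $G$ is obtained by adding one vector to all the pairs $(\beta_i,\omega_i)$. It has the same regression function as $G$.

Partition the fitted indices into *expert cells* $\mathcal B_1,\dots,\mathcal B_{k_*}$ according to the $\eta_j^*$ nearest to $\eta_i$, with ties going to the smallest $j$. We call $G$ *anchored* if, for some $a\in[k_*]$, either $\mathcal B_a$ is empty or
$$\omega_i=\omega_a^*\ \text{ for all }i\in\mathcal B_a,\qquad \sum_{i\in\mathcal B_a}w_i=w_a^*.\tag{2}$$
Under (A.3), this holds if the last true expert is fitted by a single atom with zero gating parameters. The identifiability proof in [1] uses that normalization, although its theorem does not impose it.

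**Theorem 1.** *Assume (A.1), (A.2) and (SI), and fix $k\ge k_*$. There is a constant $C$, independent of $G$, such that the following hold.*

*(a) Every anchored $G\in\mathcal G_k(\Theta)$ satisfies*
$$\mathcal L_1(G,G_*)\le C\,\|f_G-f_*\|_\mu.\tag{3}$$

*(b) If $G\in\mathcal G_k(\Theta)$ has an expert cell with at most one element, then a translate of $G$ satisfies (3). When $k<2k_*$, this applies to every $G\in\mathcal G_k(\Theta)$.*

*Consequently,*
$$\mathcal L_1(\widehat G_n,G_*)=\mathcal O_P([\log(n)/n]^{1/2})\tag{4}$$
*holds for anchored estimators for every $k$. It holds for a suitable translate of the unrestricted estimator when $k<2k_*$.*

The implications are those drawn in [1].

*(i) Parameter estimation rates.* By compactness, the weights are bounded below. Hence $(\omega_j^*,\eta_j^*)$ is estimated at rate $[\log(n)/n]^{1/2}$ when $|\mathcal A_j|=1$, and at rate $[\log(n)/n]^{1/4}$ otherwise.

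*(ii) Expert estimation rates.* By (A.2), the experts inherit these rates uniformly in $x$. Translation does not affect them.

### 2.2 Necessity of the corrections

Theorem 1 of [1] asserts (3) for all $G\in\mathcal G_k(\Theta)$, together with (4), under (A.1)–(A.4) and (SI₀).

**Theorem 2.** *(a) Let $\mathcal E$ be arbitrary and let the true parameters be interior to $\Theta$. Then (3) fails on $\mathcal G_k(\Theta)$. If $k\ge2k_*$, some $G\in\mathcal G_k(\Theta)$ has no translate satisfying (3).*

*(b) There are an expert function satisfying (SI₀) and two distinct truths satisfying (A.1)–(A.4), with $k_*=3$, that have the same regression function. Each is anchored relative to the other, they are not translates, and no estimator satisfies (4) under both.*

The proof is in Appendix B. The gap behind (b) lies in Step 3 of [1, Appendix A]. There an identity is separated according to its exponential factors, although their coefficients depend on $x$.

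By (a), the gating slopes of an unrestricted fit are not identifiable when $k\ge2k_*$. The expert rate survives if the independence extends to higher powers of $x$.

**Proposition 2.** *Assume (A.1), (A.2), and (SI) with the range in (1) enlarged to all $\nu\in\mathbb N^d$ and $|\rho|\le2$. For every $k\ge k_*$ there is a constant $C$ such that all $G\in\mathcal G_k(\Theta)$ satisfy*
$$S(G):=\sum_j\sum_{i\in\mathcal B_j}w_i\|\eta_i-\eta_j^*\|^2\le C\|f_G-f_*\|_\mu .$$

Together with Proposition 1, this gives the expert rate $[\log(n)/n]^{1/4}$ for unrestricted least squares and every $k$. The proof is in Appendix C.3.

## 3 Discussion

Once the fitted denominator is cleared, softmax MoE regression becomes a finite mixture problem with the fixed kernel $e^{\omega^\top x}(\mathcal E(x,\eta)-f_*(x))$. The derivatives of this kernel are linearly dependent, but every relation among them involves the gate of every true expert. This is why normalizing one gate is enough.

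Our results have two limitations. First, anchoring refers to the truth. In the case of Theorem 1(b) it only selects a representative of the fitted model, but when every expert is fitted at least twice it is a real restriction. Second, we have not treated the dense-to-sparse and hierarchical models of [1].

# Supplement

## A Proof of Theorem 1

**Proof overview.** Define the kernel
$$K(x,\theta)=e^{\omega^\top x}\big(\mathcal E(x,\eta)-f_*(x)\big).$$
The definition of $f_G$ gives
$$W_G(x)\big(f_G(x)-f_*(x)\big)=\int K(x,\theta)\,dG(\theta),\qquad\text{and so}\qquad\int K(x,\theta)\,dG_*(\theta)=0.\tag{5}$$
Lemma 1 describes the linear relations among the derivatives of $K$. We apply it first to the limit of a sequence violating (3), and then to the direction from which that limit is approached.

**Lemma 1.** *Suppose that a finite sum $\sum_{\theta}\sum_{|\alpha|\le2}c_{\theta,\alpha}\,\partial^\alpha K(\cdot,\theta)$ vanishes a.e.*

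*(i) If $\eta\notin\{\eta_1^*,\dots,\eta_{k_*}^*\}$, then $c_{(\omega,\eta),\alpha}=0$ for all $\omega,\alpha$.*

*(ii) If for some $a$ we have $c_{(\omega,\eta_a^*),(\nu,0)}=0$ for all $\omega,\nu$, then every coefficient is zero.*

*Proof.* Put $U=\sum c_{\theta,\alpha}\partial^\alpha F(\cdot,\theta)$ and $P=\sum c_{\theta,(\nu,0)}x^\nu e^{\omega^\top x}$. The hypothesis says that $U=Pf_*$, that is,
$$W_*U=\sum_jw_j^*\,P\,F(\cdot,\theta_j^*).$$
Let $V_{\eta,\rho}$ be the span of the functions (1) with the given $\eta$ and $\rho$. By (SI), the sum of these spaces is direct. Each is preserved under multiplication by $W_*$, and $PF(\cdot,\theta_j^*)\in V_{\eta_j^*,0}$. Since the $\eta_j^*$ are distinct, the components $U_{\eta,\rho}$ of $U$ satisfy
$$W_*U_{\eta_j^*,0}=w_j^*PF(\cdot,\theta_j^*),\qquad W_*U_{\eta,\rho}=0\ \text{ for all other }(\eta,\rho).$$
As $W_*>0$, the second identity and (SI) give (i).

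In (ii) we have $U_{\eta_a^*,0}=0$, so $PF(\cdot,\theta_a^*)=0$. Multiplication by $F(\cdot,\theta_a^*)$ sends distinct monomials of $P$ to distinct members of the independent family (1). Hence $P=0$. It follows that $U=0$, and (SI) gives (ii). ∎

**Proof of part (a).** Suppose that (a) fails. Then there are anchored $G_n\in\mathcal G_k(\Theta)$ with $L_n:=\mathcal L_1(G_n,G_*)>0$ and $\|f_{G_n}-f_*\|_\mu/L_n\to0$. Pass to a subsequence along which:

- the number of atoms and the anchor index $a$ are constant;
- the parameters converge, $(w_i^n,\theta_i^n)\to(w_i^0,\theta_i^0)$, where $w_i^0>0$ by compactness;
- $(f_{G_n}-f_*)/L_n\to0$ a.e.

The functions $W_{G_n}$ are uniformly bounded, so (5) yields
$$\int K(x,\theta)\,d(G_n-G_*)(\theta)=o(L_n)\quad\text{for almost every }x.\tag{6}$$

**Step 1 - Identify the limit.** Let $G_0=\sum_iw_i^0\delta_{\theta_i^0}$. Since $L_n$ is bounded, (5) and (6) give $\int K\,dG_0=0$ a.e.

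By Lemma 1(i), every $\eta_i^0$ is a true expert parameter. By Lemma 1(ii), every true expert parameter occurs among the $\eta_i^0$, for otherwise $G_0$ would be zero. Thus, for large $n$,
$$\mathcal B_j(G_n)=\{i:\eta_i^0=\eta_j^*\}\ne\emptyset\quad\text{for all }j.\tag{7}$$

Therefore $G_n$ satisfies (2). In the limit, the signed measure $G_0-G_*$ has no atom with $\eta=\eta_a^*$. Applying Lemma 1(ii) to $\int K\,d(G_0-G_*)=0$ gives $G_0=G_*$. In particular, each $\theta_i^0$ is a true atom, and $\mathcal A_j(G_n)=\{i:\theta_i^0=\theta_j^*\}$ for large $n$.

**Step 2 - Bound the loss by moments.** For $|\alpha|\le2$, put
$$m_{j,\alpha}^n=\sum_{i\in\mathcal A_j}w_i^n(\theta_i^n-\theta_j^*)^\alpha-w_j^*\mathbf 1\{\alpha=0\},\qquad M_n=\sum_{j,\alpha}|m_{j,\alpha}^n|.$$
These moments control the three kinds of terms in $L_n$:

- the mass term of cell $j$ equals $|m_{j,0}^n|$;
- if $\mathcal A_j=\{i\}$, then $w_i^n(\|\omega_i^n-\omega_j^*\|+\|\eta_i^n-\eta_j^*\|)\le\sum_{|\alpha|=1}|m_{j,\alpha}^n|$;
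- in every cell, $\sum_{i\in\mathcal A_j}w_i^n\|\theta_i^n-\theta_j^*\|^2\le\sum_{|\alpha|=2}|m_{j,\alpha}^n|$.

Hence $0<L_n\le M_n$.

**Step 3 - Expand once.** For almost every fixed $x$, Taylor's theorem with Peano remainder gives
$$\int K(x,\theta)\,d(G_n-G_*)(\theta)=\sum_j\sum_{|\alpha|\le2}\frac{m_{j,\alpha}^n}{\alpha!}\,\partial^\alpha K(x,\theta_j^*)+o(M_n).$$
The remainder is $o(M_n)$ by the last inequality in the list above.

Along a further subsequence, $m_{j,\alpha}^n/M_n\to c_{j,\alpha}$ with $\sum|c_{j,\alpha}|=1$. Dividing by $M_n$ and using (6), we obtain
$$\sum_j\sum_{|\alpha|\le2}\frac{c_{j,\alpha}}{\alpha!}\,\partial^\alpha K(\cdot,\theta_j^*)=0\quad\text{a.e.}$$
Since $\mathcal A_a=\mathcal B_a$ for large $n$, condition (2) gives $m_{a,(\nu,0)}^n=0$, and so $c_{a,(\nu,0)}=0$, for all $\nu$. Lemma 1(ii) now forces every $c_{j,\alpha}$ to vanish, a contradiction. ∎

**Proof of part (b) and of the rates.** If a cell is empty, $G$ is already anchored. If $\mathcal B_a=\{i\}$, translate $G$ by $(\beta_a^*-\beta_i,\omega_a^*-\omega_i)$. The result is anchored, and its parameters lie in the fixed compact set
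$$\Theta'=\Theta+\{(s,u,0):\|(s,u)\|\le\operatorname{diam}\Theta\}.$$
This set has the same expert parameters as $\Theta$, so part (a) applies to it. If $k<2k_*$, one of the $k_*$ expert cells has at most one element. Finally, (4) follows from (3) and Proposition 1. ∎

## B Proof of Theorem 2

**Part (a).** The loss vanishes only at $G_*$, so any small nonzero translate of $G_*$ violates (3).

For $k\ge2k_*$, follow [16] and take, for a small $u\ne0$,
$$G=\sum_jw_j^*\big(\delta_{(\omega_j^*+u,\eta_j^*)}+\delta_{(\omega_j^*,\eta_j^*)}\big).$$
The numerator and denominator of $f_*$ are both multiplied by $1+e^{u^\top x}$, so $f_G=f_*$. Every translate of $G$ has $2k_*$ distinct atoms and therefore positive loss.

**Part (b).** Let $d=q=1$, let $\mu$ be uniform on $[0,1]$, and let $\Theta=[-4,4]^3$. Define $g(x)>0$ by $g^2+g=e^x$, and set $\mathcal E(x,\eta)=g(x)^\eta$.

To check (SI₀), put $t=\log g(x)$, so that $x=t+\log(1+e^t)$ and $\partial_\eta^\rho\mathcal E=t^\rho e^{\eta t}$. A linear relation then reads
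$$\sum_{\nu=0}^2A_\nu(t)\,\big(t+\log(1+e^t)\big)^\nu=0$$
on an interval, where the $A_\nu$ are exponential polynomials and hence entire. Continuing analytically $m$ times around $t=\pi\mathrm i$ adds $2\pi\mathrm im$ to the logarithm and leaves the $A_\nu$ unchanged. The polynomial $z\mapsto\sum_\nu A_\nu(t)z^\nu$ thus has infinitely many roots. So every $A_\nu$ vanishes, and the relation is trivial.

For $s\in\{1,2\}$, let $G_s=\delta_{(1,0)}+s\,\delta_{(0,1)}+\delta_{(0,3)}$, with atoms written as $(\omega,\eta)$. Then
$$f_{G_s}=\frac{e^x+sg+g^3}{e^x+s+1}=\frac{g\,(g+1+s+g^2)}{g^2+g+s+1}=g.$$
Both measures satisfy (A.1)–(A.4). Each is anchored relative to the other at its last atom, and they are not translates.

They generate the same Voronoi cells, so $\mathcal L_1(G,G_1)+\mathcal L_1(G,G_2)\ge1$ for every $G$. They also generate the same law for the data. No estimator can therefore be consistent under both. ∎

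## C Auxiliary Results

### C.1 Proof of Proposition 1

We use the standard exponential bound over a finite net; compare [4, 15]. Let $|\mathcal E|\le B$. For $h=f_G-f_*$, which satisfies $|h|\le2B$, the excess residual sum of squares is
$$R_n(h)=\sum_{i=1}^n\big(h(X_i)^2-2\varepsilon_ih(X_i)\big).$$
Take $\lambda=1/(4\sigma^2)$. Integrating out the Gaussian noise gives
$$\mathbb E\,e^{-\lambda R_n(h)}=\big(\mathbb E\,e^{-\lambda h(X)^2/2}\big)^n\le e^{-cn\|h\|_\mu^2},$$
where $c>0$ is chosen so that $e^{-\lambda z/2}\le1-cz$ on $[0,4B^2]$.

For each $k'\le k$, the map from $\Theta^{k'}$ to $f_G$ is Lipschitz in the supremum norm. The functions $h$ therefore contain a $1/n$-net $\mathcal H_n$ with $\log|\mathcal H_n|=\mathcal O(\log n)$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$cn\|h\|_\mu^2\le\lambda R_n(h)+\log(n|\mathcal H_n|)\quad\text{for all }h\in\mathcal H_n.$$

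Choose $h\in\mathcal H_n$ within $1/n$ of $\widehat h=f_{\widehat G_n}-f_*$. Since $R_n(\widehat h)\le0$, we have $R_n(h)\le4B+\frac2n\sum_i|\varepsilon_i|=\mathcal O_P(1)$. Thus $\|\widehat h\|_\mu\le\|h\|_\mu+1/n=\mathcal O_P([\log(n)/n]^{1/2})$. ∎

### C.2 Verification of the Example

*Normalized inputs.* Assume (SI₀). Write a relation among the functions (1) as $\sum_\omega e^{\omega^\top x}h_\omega(x)=0$, where each $h_\omega$ is a combination of the functions in (SI₀). For $t>0$, $h_\omega(tx)$ is a polynomial in $t$.

For almost every $x$, the finitely many numbers $\omega^\top x$ are distinct. By Fubini's theorem in polar coordinates, for almost every $x$ the relation also holds at $tx$ for a set of $t>0$ of positive measure. Independence of the monomials $t^me^{t\omega^\top x}$ then gives $h_\omega(x)=0$ for each $\omega$. By (SI₀), all coefficients vanish.

*The sigmoid expert.* Put $y=e^{-\|x\|^2}$, so that $\mathcal E=e^\eta/(e^\eta+y)$. Then $\partial_\eta^\rho\mathcal E$ is a rational function of $y$ whose only pole is at $-e^\eta$, of order $\rho+1$.

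A relation $\sum R_{\eta,\rho}(x)\,\partial_\eta^\rho\mathcal E=0$ with exponential polynomial coefficients extends to $\mathbb R^d$ by analyticity. Clearing denominators turns it into $\sum_mT_m(x)y^m=0$, with exponential polynomials $T_m$. The first nonzero $T_m$ would decay faster than every exponential along every ray, which is impossible. So all $T_m$ vanish, and the relation holds with $y$ as a free variable. Comparing poles gives $R_{\eta,\rho}=0$. This also verifies the hypothesis of Proposition 2. ∎

### C.3 Proof of Proposition 2

Suppose that the bound fails. As in Appendix A, take $G_n$ with $k'$ atoms, convergent parameters, $S_n:=S(G_n)>0$, and $f_{G_n}-f_*=o(S_n)$ a.e. The derivation of (7) did not use anchoring, so (7) still holds. Expanding in $\eta$ alone gives
$$W_*W_{G_n}(f_{G_n}-f_*)=\sum_j\sum_{|\rho|\le2}\frac{Q_{j,\rho}^n}{\rho!}\,\partial_\eta^\rho\mathcal E(\cdot,\eta_j^*)+o(S_n)\quad\text{a.e.},\tag{8}$$
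where
$$Q_{j,\rho}^n=W_*\sum_{i\in\mathcal B_j}w_i^ne^{(\omega_i^n)^\top x}(\eta_i^n-\eta_j^*)^\rho-\mathbf 1\{\rho=0\}\,W_{G_n}w_j^*e^{(\omega_j^*)^\top x}.$$

We now use the classical description of exponential sums by differential equations; see [5]. In each coordinate $x_u$, every $Q=Q_{j,\rho}^n$ solves
$$\prod_{i\in[k'],\,\ell\in[k_*]}(\partial_{x_u}-\omega_{iu}^n-\omega_{\ell u}^*)\,Q=0,$$
an equation of order $N=k'k_*$. Let $y_{u,r}^n$ be its solutions with $(y_{u,r}^n)^{(s)}(0)=\mathbf 1\{r=s\}$ for $0\le r,s<N$. Expanding one coordinate at a time,
$$Q(x)=\sum_{\gamma\in\{0,\dots,N-1\}^d}\partial_x^\gamma Q(0)\prod_{u=1}^dy_{u,\gamma_u}^n(x_u).$$
The coefficients of these equations converge. Hence the $y_{u,r}^n$ converge pointwise to exponential polynomials with the same initial data.

Put $M_n=\sum_{j,\rho,\gamma}|\partial_x^\gamma Q_{j,\rho}^n(0)|$. The terms with $\gamma=0$ and $|\rho|=2$ show that $M_n\ge W_*(0)S_n$. Along a subsequence, the functions $Q_{j,\rho}^n/M_n$ converge pointwise to exponential polynomials, not all zero. Dividing (8) by $M_n$ and passing to the limit contradicts the assumed independence. ∎
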